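# Single-Winner Voting on Matchings: A Short Proof of the Complexity Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In voting on matchings, every voter submits a matching of a graph and one matching is elected. Boehmer and Dierking classified ten problems about social welfare, Pareto optimality and Condorcet winners in this model, under affine, one-edge approval and $\kappa$-missing approval utilities (for fixed $\kappa$). We give a short, self-contained proof of the whole classification, including its version for maximal matchings. All hardness results are derived from one election built from a 3-CNF formula, and all hold on disjoint unions of stars.

## 1 Introduction

A hospital board has a plan that assigns doctors to posts, and each board member has a plan they would like better. Before the meeting, the chair wants to know whether the current plan is safe. She would be content to tell two extreme cases apart. In the first, every change leaves some member with none of their wishes. In the second, some change makes every member better off.

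We show that even this distinction is NP-hard. This fact leads to all the hardness results of Boehmer and Dierking [2026] for *voting on matchings*, which concern three criteria.

**Social Welfare:** Can the total utility, or the smallest utility, reach a given value?

**Pareto Optimality:** Can we find, or recognize, a matching that cannot be improved without objection?

**Condorcet Winners:** Does a given matching, or any matching, withstand all pairwise votes?

### 1.1 Our Contributions

We reprove the following classification. The terms are defined in Section 2.

**Theorem 1.1** (Boehmer and Dierking [2026]). *Fix $\kappa\in\mathbb N_0$. If all matchings are candidates, the ten problems have the complexities in Table 1. If candidates and ballots must be maximal matchings, the table changes in two ways: wPO-Verification under one-edge approval is trivial, and all problems under $\kappa$-missing approval are solvable in polynomial time.*

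| | Affine | One-edge | $\kappa$-missing, $\kappa\ge2$ | $\kappa$-missing, $\kappa\le1$ |
|---|---|---|---|---|
| Utilitarian Welfare | P | NP-complete | NP-complete | NP-complete |
| Egalitarian Welfare | NP-complete | NP-complete | NP-complete | P |
| wPO-Construction | P | P | P | P |
| sPO-Construction | P | NP-hard | NP-hard | P |
| wPO-, sPO-Verification | coNP-complete | coNP-complete | coNP-complete | P |
| wCW-Existence | coNP-hard | trivial | trivial | trivial |
| sCW-Existence | coNP-hard | coNP-hard | coNP-hard | coNP-hard |
| wCW-, sCW-Verification | coNP-complete | coNP-complete | coNP-complete | coNP-complete |

*Table 1: The classification. Hardness is under Turing reductions for the search problem sPO-Construction, and under many-one reductions otherwise. The original overview tables label the existence problems "NP-hard". We follow the theorems they refer to (5.3 and 5.5 there), which state coNP-hardness.*

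The original hardness proofs start from 3-SAT, $(\kappa+1)$-SAT, Independent Set, Vertex Cover and a theorem on Pareto optimal committees. Their gadgets vary with the solution concept, and two further reductions carry affine Pareto verification over to maximal matchings.

In Section 3, we replace these constructions by one election, in which a status quo shares exactly one edge with every ballot. If the formula is satisfiable, another matching shares at least two edges with every ballot. If it is not, every other matching misses some ballot entirely. This gap settles the weak and strong affine problems together, and the ballots are maximal from the start. A single conversion, independent of the solution concept, handles $\kappa$-missing approval.

In Sections 4 to 7, each hardness result then takes a few lines. As a by-product, all of them hold on *star forests*, that is, disjoint unions of stars. The polynomial-time algorithms are essentially those of Boehmer and Dierking and are included for completeness. One lemma, marked (★), is proved in the appendix.

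### 1.2 Related Work

Aziz and Monnot [2020] and Darmann [2013] study Pareto optimality and Condorcet winners for committees. Closer to our setting, Baharav, Constantinescu and Wattenhofer [2025] prove that the existence of a Condorcet winner is coNP-hard for binary issues. This corresponds to affine utilities and maximal matchings on two-edge stars. Our Lemma 6.2 uses their argument: add supporters of the status quo, then apply the observation of Laffond and Lainé [2006] that a Condorcet winner follows the majority on each issue. Boehmer and Dierking argue similarly.

Other ingredients also have precedents. Completing ballots by a pigeonhole argument, blocking edges with control voters, and using a matching approved by all voters but one appear in Boehmer and Dierking [2026]. A pattern of three voters on three issues, which we use twice, occurs in their Pareto reduction and in the usual example of Anscombe's paradox.

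Joining clauses from disjoint copies of a formula is a familiar device for promise versions of SAT, the subject of Austrin, Guruswami and Håstad [2017]. Asking for a second solution beside a given one is the "another solution problem" (see Yato and Seta [2003]). Splitting long clauses and listing the satisfying assignments of a clause are textbook techniques. Our contribution is the election of Lemma 3.1 and the derivation of all the hardness results from it.

## 2 Preliminaries

An election consists of a graph $G=(W,E)$ and a nonempty set $V$ of voters. The *candidates* are the matchings of $G$. In the *maximal setting* of Section 7, they are the inclusion-maximal matchings. Each voter $v$ submits a candidate $P_v$, the *ballot*. As in the original model, every edge lies in some ballot. Two edge sets *meet* if they share an edge.

In a star forest, a matching takes at most one edge from each star, and it is maximal if and only if it takes one from each.

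We use three standard results:

- 3-SAT, with three distinct variables per clause, is NP-complete [Garey and Johnson, 1979].
- A 2-CNF formula can be solved in polynomial time [Aspvall, Plass and Tarjan, 1979].
- A maximum-weight matching can be found in polynomial time [Edmonds, 1965].

### 2.1 Utility Functions

Under *affine utilities*, $u(v,M)=\alpha_v|P_v\cap M|+\beta_v$, where $\alpha_v>0$ and $\beta_v$ are given in the input as rationals. Whatever the coefficients, $v$ ranks candidates by $|P_v\cap M|$.

In the approval models, $u(v,M)$ is $1$ if $v$ approves $M$ and $0$ otherwise. Under *one-edge approval*, $v$ approves $M$ if $M$ meets $P_v$. Under *$\kappa$-missing approval*, $v$ approves $M$ if $|P_v\setminus M|\le\kappa$.

### 2.2 Solution Concepts

**Social Welfare.** Let $\mathrm{sw}(M)=\sum_{v\in V}u(v,M)$. Given $k$, *Utilitarian Welfare* asks whether some candidate has $\mathrm{sw}(M)\ge k$. *Egalitarian Welfare* asks whether some candidate has $u(v,M)\ge k$ for all $v$.

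**Pareto Optimality.** A candidate is *weakly Pareto optimal* (wPO) if no candidate is strictly better for all voters. It is *strongly Pareto optimal* (sPO) if no candidate is at least as good for all voters and strictly better for one. Every maximizer of sw is sPO, and every sPO candidate is wPO.

**Condorcet Winners.** Candidate $M$ *beats* $M'$ if more voters strictly prefer $M$ to $M'$ than the reverse. A *weak Condorcet winner* (wCW) is beaten by no candidate. A *strong Condorcet winner* (sCW) beats every other candidate.

For each property, *Construction* asks for a candidate that has it, *Existence* asks whether there is one, and *Verification* asks whether a given candidate has it. The welfare problems are in NP and the verification problems are in coNP, with one candidate as the witness. We therefore prove only hardness for the completeness claims.

## 3 Hard Elections

Let $\varphi$ be a 3-SAT formula with variables $x_1,\dots,x_n$ and $m$ clauses. We may assume that $n\ge3$, that every literal occurs, and that $\varphi$, if satisfiable, can be satisfied with $x_1$ true. To arrange this, repeatedly delete clauses containing a literal whose negation does not occur, and discard unused variables. Then add three new variables, named $x_1,x_2,x_3$, and the clauses $x_1\vee x_2\vee x_3$ and $\bar x_1\vee\bar x_2\vee\bar x_3$.

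### 3.1 The Base Election

The graph has three *layers*, indexed modulo 3. Each layer has one star per variable $x_i$, with edges labeled
$$o,\quad x_i,\quad \bar x_i,\quad 0,1,\dots,3n.$$
The *status quo* $O$ is the maximal matching of all edges labeled $o$. Let $t$ be the edge labeled $x_1$ in layer $0$.

There is one voter $(e,C,D,j)$ for each edge $e\in O$, each ordered pair of clauses $C,D$ (possibly equal), and each $j\in\{0,\dots,3n\}$. If $e$ lies in layer $\ell$, this voter's ballot consists of

- the edge $e$,
- the three literals of $C$ in layer $\ell+1$ and the three literals of $D$ in layer $\ell+2$, and
- the edge labeled $j$ in every remaining star.

There are $3n(3n+1)m^2$ voters, and all ballots are maximal matchings. Every edge lies in a ballot: for a literal edge, use a clause containing it, and for a numbered edge, take $e$ from another star of the same layer.

**Lemma 3.1.** *The base election has the following properties.*

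*(a) Every ballot shares exactly one edge with $O$.*

*(b) If $\varphi$ is satisfiable, some maximal matching $A$ containing $t$ shares at least two edges with every ballot.*

*(c) If $\varphi$ is unsatisfiable, $O$ is the only matching that meets every ballot.*

*Proof.* Part (a) is immediate. For (b), take a satisfying assignment with $x_1$ true, and let $A$ consist of its true literals in all three layers. Voter $(e,C,D,j)$ gets an edge from $C$ and an edge from $D$.

For (c), let $M\ne O$ be a matching. Since $O$ is maximal, there is an edge $e\in O\setminus M$, say in layer $\ell$. In each layer, the literal edges of $M$ form a partial truth assignment. As $\varphi$ is unsatisfiable, $M$ contains no literal of some clause $C$ in layer $\ell+1$, and no literal of some clause $D$ in layer $\ell+2$. As $|M|\le3n$, some number $j\in\{0,\dots,3n\}$ labels no edge of $M$. Then $M$ misses the ballot of $(e,C,D,j)$. ∎

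### 3.2 Approval-based Utility Functions

For the approval models, we need only the following features.

**Definition 3.2** (Encoding). An *encoding* of $\varphi$ consists of an approval election with voters $V$, a candidate $O$ that maximizes sw, and an extra voter $z\notin V$ who disapproves $O$, such that:

- if $\varphi$ is unsatisfiable, $O$ is the only maximizer of sw;
- if $\varphi$ is satisfiable, $z$ approves some maximizer of sw, which thus differs from $O$.

The encoding is *unanimous* if all voters in $V$ approve $O$. We write $V^+=V\cup\{z\}$, and $\mathrm{sw}^+$ for the welfare of $V^+$.

**Observation 3.3.** *In an encoding, the maximum of $\mathrm{sw}^+$ is $\mathrm{sw}^+(O)+1$ if $\varphi$ is satisfiable, and $\mathrm{sw}^+(O)$ otherwise. Hence, in a unanimous encoding, some candidate is approved by all of $V^+$ if and only if $\varphi$ is satisfiable.*

Indeed, welfare is an integer and $z$ adds at most one to it. So a candidate overtakes $O$ exactly if it maximizes sw and is approved by $z$.

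**Lemma 3.4.** *Under one-edge approval, a unanimous encoding on a star forest, with maximal ballots, can be computed in polynomial time.*

*Proof.* Take the base election, and let the ballot of $z$ consist of all edges labeled with positive literals. This ballot is maximal, misses $O$ and contains $t$. Apply Lemma 3.1. ∎

**Lemma 3.5** (★). *Under $\kappa$-missing approval, for every fixed $\kappa\ge0$, an encoding on a star forest can be computed in polynomial time. For $\kappa\ge2$, it is unanimous and no voter in $V^+$ approves the empty matching.*

The proof in Appendix A splits the ballots of the base election into ballots of three edges. It then expresses "meets the ballot" through bounds on missing edges, and pads the ballots until all bounds equal $\kappa$.

## 4 Social Welfare

### 4.1 Affine Utility Functions

**Theorem 4.1.** *Under affine utilities, a maximizer of sw can be found in polynomial time. Egalitarian Welfare is NP-complete, even if all voters have the same fixed coefficients $\alpha>0$ and $\beta$.*

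*Proof.* Give each edge $e$ the weight $\sum_{v:\,e\in P_v}\alpha_v$. Then $\mathrm{sw}(M)$ is the weight of $M$ plus a constant, so a maximum-weight matching maximizes it.

By Lemma 3.1, the base election has a candidate that gives every voter at least $2\alpha+\beta$ if and only if $\varphi$ is satisfiable. ∎

### 4.2 Approval-based Utility Functions

Call a set of voters *compatible* if some candidate, its *witness*, is approved by all of them. Egalitarian Welfare is trivial unless $0<k\le1$, in which case it asks whether $V$ is compatible.

**Theorem 4.2.** *Under $\kappa$-missing approval with $\kappa\le1$, one can test a set $S$ of voters for compatibility, and find a witness, in polynomial time. In particular, Egalitarian Welfare is in P.*

*Proof.* Use a variable $y_e$ for each edge, and the clause $\bar y_e\vee\bar y_f$ for each pair of adjacent edges. For each $v\in S$ and each $(\kappa+1)$-element set $T\subseteq P_v$, add the clause $\bigvee_{e\in T}y_e$. The solutions of this 2-CNF formula are exactly the witnesses. ∎

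**Theorem 4.3.** *Utilitarian Welfare is NP-complete in every approval model. Egalitarian Welfare is NP-complete under one-edge approval and under $\kappa$-missing approval with $\kappa\ge2$.*

*Proof.* Apply Observation 3.3 to the encodings of Lemmas 3.4 and 3.5, with voters $V^+$. The thresholds are $\mathrm{sw}^+(O)+1$ and $1$, respectively. ∎

## 5 Pareto Optimality

### 5.1 Verification

**Theorem 5.1.** *wPO-Verification and sPO-Verification are coNP-complete under affine utilities, one-edge approval, and $\kappa$-missing approval with $\kappa\ge2$.*

*Proof.* For affine utilities, use the base election. If $\varphi$ is satisfiable, all voters strictly prefer $A$ to $O$, so $O$ has neither property. Otherwise, every other candidate is strictly worse than $O$ for some voter, so $O$ has both.

For the approval models, use the unanimous encoding with voters $V^+$. Only $z$ disapproves $O$, so $O$ fails to be sPO exactly if $V^+$ is compatible. Nobody approves the empty matching, so it fails to be wPO exactly if $V^+$ is compatible. By Observation 3.3, this condition is equivalent to the satisfiability of $\varphi$. ∎

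**Theorem 5.2.** *Both problems are in P under $\kappa$-missing approval with $\kappa\le1$.*

*Proof.* Let $S$ be the set of voters who approve the given candidate. The candidate fails to be wPO exactly if $S=\emptyset$ and $V$ is compatible. It fails to be sPO exactly if $S\cup\{v\}$ is compatible for some $v\notin S$. Apply Theorem 4.2. ∎

### 5.2 Construction

In every model, a ballot gives its voter the highest possible utility. Returning any ballot therefore solves wPO-Construction.

**Proposition 5.3.** *sPO-Construction is solvable in polynomial time under affine utilities and under $\kappa$-missing approval with $\kappa\le1$. In the other models it is NP-hard under Turing reductions.*

*Proof.* For affine utilities, return a maximizer of sw. For $\kappa\le1$, use Theorem 4.2 to build an inclusion-maximal compatible set greedily, and return a witness. Any Pareto improvement would witness a strictly larger set.

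In the other models, use the unanimous encoding with voters $V^+$. If $V^+$ is compatible, every sPO candidate is approved by all voters. Otherwise no candidate is. So any one sPO candidate reveals whether $\varphi$ is satisfiable. ∎

## 6 Condorcet Winners

**Lemma 6.1** (folklore). *In an approval model, the weak Condorcet winners are the maximizers of sw. A candidate is a strong Condorcet winner if and only if it is the only maximizer.*

*Proof.* The margin of $M$ over $M'$ in a pairwise vote is $\mathrm{sw}(M)-\mathrm{sw}(M')$. ∎

**Lemma 6.2.** *Add $|V|-1$ voters with ballot $O$ to the voters $V$ of the base election, and use affine utilities. If $\varphi$ is unsatisfiable, $O$ is a strong Condorcet winner. If $\varphi$ is satisfiable, there is no weak Condorcet winner.*

*Proof.* Any $|V|$ voters form a strict majority. If $\varphi$ is unsatisfiable and $M\neq O$, then the added voters and, by Lemma 3.1, at least one voter of $V$ strictly prefer $O$ to $M$.

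If $\varphi$ is satisfiable, $A$ beats $O$. For a candidate $M\ne O$, choose $e\in O\setminus M$. Insert $e$ into $M$ and remove the edge that $M$ had in that star, if any. This strictly benefits every voter whose ballot contains $e$. These include all added voters and at least one voter of $V$, so $M$ is beaten as well. ∎

### 6.1 Verification

**Theorem 6.3.** *wCW-Verification and sCW-Verification are coNP-complete in every model.*

*Proof.* In each of the following elections, $O$ is a winner of the required kind if and only if $\varphi$ is unsatisfiable. For affine utilities, use Lemma 6.2. For an approval model, take an encoding and apply Lemma 6.1, with voters $V$ for strong winners (Definition 3.2) and voters $V^+$ for weak winners (Observation 3.3). ∎

### 6.2 Existence

By Lemma 6.1, a weak Condorcet winner always exists in the approval models.

**Theorem 6.4.** *sCW-Existence is coNP-hard in every model, and wCW-Existence is coNP-hard under affine utilities.*

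*Proof.* For affine utilities, use Lemma 6.2. In an encoding with voters $V$, the maximizer of sw is unique if and only if $\varphi$ is unsatisfiable. Apply Lemma 6.1. ∎

## 7 Maximal Matchings

Now let candidates and ballots be maximal matchings.

**Proposition 7.1.** *The affine and one-edge columns of Table 1 hold in the maximal setting, except that under one-edge approval every candidate is wPO.*

*Proof.* In the hardness proofs for these columns, $O$, $A$ and all ballots are maximal, and the exchange in Lemma 6.2 preserves maximality. Lemma 3.1(c) covers all matchings, and hence the maximal ones. These proofs therefore apply unchanged, apart from the one for one-edge wPO-Verification, which uses the empty matching.

The algorithms return a ballot or a maximum-weight matching. The latter is maximal because all weights are positive. Lemma 6.1 is unaffected.

Finally, if $E\neq\emptyset$, every maximal matching contains an edge, and that edge lies in some ballot. Under one-edge approval, the owner of this ballot cannot improve. If $E=\emptyset$, there is only one candidate. ∎

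**Theorem 7.2.** *Fix $\kappa$. In the maximal setting under $\kappa$-missing approval, $\mathcal O(|V||E|^{3\kappa})$ candidates are approved by at least one voter, and all ten problems are solvable in polynomial time.*

*Proof.* Suppose $v$ approves $M$. Since $P_v$ is maximal, every edge of $M\setminus P_v$ shares an endpoint with an edge of $P_v$, which must lie in $P_v\setminus M$. There are at most $2\kappa$ such endpoints, and each lies on at most one edge of $M$. So $M$ and $P_v$ differ in at most $3\kappa$ edges. This gives the bound and lets us list these candidates in polynomial time.

The list contains all ballots. An unlisted candidate gives utility zero to everyone, so it does not maximize sw, has egalitarian welfare zero, and is not a Pareto improvement on any candidate. With Lemma 6.1, every problem can thus be solved by scanning the list. ∎

This completes the proof of Theorem 1.1.

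## 8 Conclusion

Every hardness result in the classification follows from the gap in Lemma 3.1. All our instances are star forests, where a matching is just an independent choice in each star. The hardness therefore needs no interaction between the matching constraints at different nodes.

## References

B. Aspvall, M. F. Plass and R. E. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Information Processing Letters* 8, 1979.

P. Austrin, V. Guruswami and J. Håstad. $(2+\varepsilon)$-Sat is NP-hard. *SIAM Journal on Computing* 46, 2017.

H. Aziz and J. Monnot. Computing and testing Pareto optimal committees. *Autonomous Agents and Multi-Agent Systems* 34, 2020.

C. Baharav, A. Constantinescu and R. Wattenhofer. Condorcet winners and Anscombe's paradox under weighted binary voting. arXiv:2502.14639, 2025.

N. Boehmer and J. Dierking. Single-winner voting on matchings. arXiv:2601.19653, 2026.

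A. Darmann. How hard is it to tell which is a Condorcet committee? *Mathematical Social Sciences* 66, 2013.

J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards* 69B, 1965.

M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

G. Laffond and J. Lainé. Single-switch preferences and the Ostrogorski paradox. *Mathematical Social Sciences* 52, 2006.

T. Yato and T. Seta. Complexity and completeness of finding another solution and its application to puzzles. *IEICE Transactions on Fundamentals* E86-A, 2003.

## A Full Proof of Lemma 3.5

We start from the base election. Each step keeps the graph a star forest and keeps every edge in some ballot of $V$.

**Step 1: Short ballots.** While some ballot $P$ has more than three edges, choose distinct $a,b\in P\setminus O$. Add a new star with two edges $o'$ and $y$, put $o'$ into $O$, and replace $P$ by the two ballots
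$$(P\setminus\{a,b\})\cup\{y\}\qquad\text{and}\qquad\{o',a,b\}.$$
Each original ballot is split $3n-3$ times. A split keeps $O$ maximal and preserves property (a) of Lemma 3.1. It also preserves (c) and the following weakening of (b):

(b′) If $\varphi$ is satisfiable, some maximal matching $A$ containing $t$ meets every ballot.

For (b′), extend $A$ by $y$ if it contains $a$ or $b$, and by $o'$ otherwise. For (c), let $\varphi$ be unsatisfiable and let $M$ meet every ballot after the split. It cannot contain both $o'$ and $y$, so it meets $P$. Its restriction to the old graph therefore equals the old $O$. Hence $a,b\notin M$, so $o'\in M$ and $M$ is the new $O$.

**Step 2: Individual tolerances.** For now, give each voter $v$ a *tolerance* $\tau_v\le\kappa$, and let $v$ approve $M$ if $|P_v\setminus M|\le\tau_v$. The extra voter $z$ has ballot $\{t\}$ and tolerance $0$, and so approves $A$ but not $O$.

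If $\kappa\ge2$, give all other voters tolerance $2$. Their ballots have three edges, so they approve exactly the matchings that meet them. By (a), (b′) and (c), this is a unanimous encoding.

If $\kappa\le1$, replace each ballot $P$ by a group of voters with tolerance $0$. The group has one ballot for each matching that uses the same three stars as $P$ and meets $P$. There are at most $|E|^3$ of these, including $P$ itself.

A matching $M$ contains at most one ballot of the group. It contains none if it misses $P$, and one if it is maximal and meets $P$. Thus $\mathrm{sw}(M)$ is at most the number of Step 1 ballots that $M$ meets, with equality for maximal $M$. By (a), (b′) and (c), this is an encoding.

**Step 3: Equal tolerances.** If $\kappa=0$, we are done. Otherwise, add $3\kappa$ two-edge stars $\{p_i,q_i\}$, divided into three blocks of $\kappa$ stars, and let $Z=\{p_1,\dots,p_{3\kappa}\}$. For each block, define a *guard* with tolerance $\kappa$, whose ballot takes $q_i$ in that block and $p_i$ in the other two.

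All three guards approve $M$ if and only if $Z\subseteq M$. Indeed, if $Z\subseteq M$, each guard misses exactly $\kappa$ edges. Conversely, star $i$ costs the three guards one missing edge in total if $p_i\in M$, and at least two otherwise. Together they tolerate only $3\kappa$ missing edges.

Let $V$ be the voters from Step 2, and let $L=|V|+1$. Add $L$ copies of each guard. For each $v\in V\cup\{z\}$, add the edges $q_i$ with $1\le i\le\kappa-\tau_v$ to its ballot and raise its tolerance to $\kappa$. For every matching $M$ of the old graph, $v$ now approves $M\cup Z$ exactly if it approved $M$ before.

So the welfare of $M\cup Z$ is $3L$ plus the old welfare of $M$, whereas a matching that does not contain $Z$ has welfare at most $2L+|V|<3L$. The new maximizers are therefore exactly the old maximizers extended by $Z$. With $O\cup Z$ as the status quo, we have an encoding under $\kappa$-missing approval.

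For $\kappa\ge2$, the encoding is still unanimous. Every ballot, including that of $z$, then has $\kappa+1$ or $3\kappa$ edges, so nobody approves the empty matching. ∎
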